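# Inexact regularized Newton method with optimal dimension-free cost and radius of convergence under a local error bound

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

This paper determines, up to absolute constants, the oracle cost of minimizing a possibly nonconvex function that has an $\ell$-Lipschitz gradient, an $L$-Lipschitz Hessian and an error bound with constant $\tau$ on a ball around a minimizer. We give a quadratically convergent inexact regularized Newton method whose only parameters are $\ell$ and $L$. When $\ell\tau$ and the scaled initial distance exceed an absolute constant and the scaled tolerance is small, its radius of convergence, number of iterations and number of Hessian–vector products are all optimal among randomized methods with dimension-independent guarantees. The optimal radius is of larger order when the minimizer is unique. With a global error bound and no bound on $L$, reducing the distance from $R$ to $\epsilon$ takes $\Theta((\ell\tau)^2\log(R/\epsilon))$ calls for large $\ell\tau$ and $R/\epsilon$, so gradient descent is optimal.

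**Keywords:** *Unconstrained optimization, inexact Newton method, local error bound, oracle complexity, radius of convergence.*

## 1. INTRODUCTION

We study the problem

$$\min_{x\in\mathbb R^n} f(x) \tag{1}$$

for a twice continuously differentiable function $f$ whose set $\mathcal S$ of global minimizers is nonempty. The classical theory of Newton's method rests on the second order sufficient condition (SOSC), which excludes nonisolated solutions. A weaker substitute is the local error bound: on a ball $B(x^*,r)$ around some $x^*\in\mathcal S$, the distance to $\mathcal S$ is at most $\tau\|\nabla f\|$. Regularized Newton methods keep a fast local rate under this condition [2–6].

Nguyen and Tran [1] showed that the rate survives when the linear systems are solved only approximately:

$$\|(H_k+\theta_kI)s+\nabla f(x_k)\|\le\eta_k, \tag{2}$$

where $H_k$ is a shifted Hessian. Their Theorem 4 provides some $R>0$ such that convergence is superlinear from within distance $R$ of $x^*$. They compare exact and inexact solves by experiment and leave the global behavior open. Related local results for inexact methods appear in [7–9]. It is natural to ask how large $R$ can be, and how much work is needed to go from distance $R$ to distance $\epsilon$, with and without exact solves.

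We answer these questions. Let $\ell$ and $L$ be Lipschitz constants of $\nabla f$ and $\nabla^2f$ on the ball. Put

$$\kappa=\ell\tau,\qquad K=\max\{1,L\tau R\},\qquad \bar\epsilon=L\tau\epsilon,$$

and define $\mathcal A$ and $\mathcal B$ by Table 1.

| Range | $\mathcal A$ (full Hessians) | $\mathcal B$ (Hessian–vector products) |
|---|---|---|
| $1\le K\le\kappa$ | $K^{3/2}$ | $\kappa^{1/2}K^{5/4}$ |
| $\kappa\le K\le\kappa^2$ | $\kappa K^{1/2}$ | $\kappa^{3/2}K^{1/4}$ |
| $K\ge\kappa^2$ | $\kappa^2(1+\log(K/\kappa^2))$ | $\kappa^2(1+\log(K/\kappa^2))$ |

**Table 1:** *Cost of reaching the region of quadratic convergence.*

Suppose that $\kappa$, $K$ and $1/\bar\epsilon$ exceed an absolute constant. Theorems 5 and 10 give the following, up to absolute factors, for guarantees that do not depend on $n$.

- Convergence from distance $R$ can be guaranteed exactly when $r\gtrsim R\min\{K,\kappa\}$. If the minimizer is unique, the threshold drops to $R\min\{K,\kappa\}^{1/2}$.
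- Above the first threshold, the optimal number of gradients and Hessian–vector products is $\mathcal B+\sqrt\kappa\log(1/\bar\epsilon)$.
- In the same range, the optimal number of calls with full Hessians, or with derivatives of all orders, is $\mathcal A+\log\log(1/\bar\epsilon)$.

One inexact method attains all these bounds. The advantage of full Hessians before the quadratic phase is $\mathcal B/\mathcal A=\max\{1,\kappa^{1/2}K^{-1/4}\}$, and it disappears for distant starting points.

A global error bound implies the Polyak–Łojasiewicz (PL) inequality with constant $1/(\ell\tau^2)$. This gives the bound $O(\kappa^2\log(1/\epsilon))$ for gradient descent [10, 11] and, through [12], the upper bound $\kappa K^{1/2}$ for cubic regularization. The lower bound for PL functions in [13] is only linear in the condition number. A quadratic lower bound was proved in [14], but for a different class, in which the gradient need not be Lipschitz. Theorem 11 shows that $\kappa^2$ is the true order under the error bound, even with a unique minimizer.

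We use several known ideas. The two accuracy terms above are classical for strongly convex problems [15, 16]. Our hard functions use gated chains and bounded reparametrization from [17], and blocks with separate entry and exit vectors from Zhou [18]. Those works, and the randomized bounds in [19, 20], concern stationary points of functions that need not satisfy an error bound. The main new step is a chain that can be switched off, so that a flat set of minimizers runs close to its whole length. Our treatment of randomization is related to the block Krylov reduction in [21]. The algorithm builds on Krylov methods for cubic regularization [12, 22, 23].

Section 2 describes the algorithm, and Section 3 analyzes it. Section 4 proves the lower bounds, and Section 5 concludes.

## 2. NOTATION AND ALGORITHM DESCRIPTION

**Notation.** Norms are Euclidean or induced by the Euclidean norm. Balls are open, and $B(x,\infty)=\mathbb R^n$. We write $\mathrm d(x)$ for the distance from $x$ to $\mathcal S$, $\bar x$ for a nearest point of $\mathcal S$, and $\Delta(x)=f(x)-\min f$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants.

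> **Algorithm 1** ($k$th iteration)
>
> **Input:** $\ell>0$, $L>0$ and $x_0\in\mathbb R^n$.
>
> 1. Put $g=\nabla f(x_k)$ and $H=\nabla^2f(x_k)$. If $g=0$, stop.
> 2. For $j=1,2,\dots$, let $\mathcal K_j=\operatorname{span}\{g,Hg,\dots,H^{j-1}g\}$. Let $s_j$ minimize $\mathcal M(s)=g^\top s+\frac12s^\top Hs+\frac L3\|s\|^3$ over $\mathcal K_j$, and put $\theta_j=L\|s_j\|$. Let $u_j$ minimize $\|(H+\theta_jI)u+g\|$ over $u\in\mathcal K_j$ with $\|u\|\le4\|s_j\|$. Leave the loop at the first index $j=j_k$ such that
> $$\|(H+\theta_jI)u_j+g\|\le12\,\theta_j\|s_j\|. \tag{3}$$
> 3. Among $x_k+s_{j_k}$, $x_k+u_{j_k}$ and $x_k-g/\ell$, let $x_{k+1}$ be a point with the smallest value of $f$.

Test (3) has the form (2). An iteration uses one gradient, three function values and $j_k$ Hessian–vector products. The full Hessian is never factorized, and its smallest eigenvalue is not needed. We assume exact arithmetic and do not count the work on the $j$-dimensional subproblems. If the algorithm stops, we extend the sequence as a constant.

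We need two published facts. First, let $T_j$ be the compression of $H+\theta_jI$ to $\mathcal K_j$. Global optimality of $s_j$ gives [22, Theorem 3.1]

$$T_js_j=-g,\qquad T_j\succeq0. \tag{4}$$

In particular, (3) holds at the latest when $\mathcal K_j$ becomes invariant under $H$. Second, the conjugate gradient iterates for a positive definite system, started at zero, increase in norm [24]. Thus

$$H+\theta_jI\succ0\quad\Longrightarrow\quad\|s_j\|\le\|(H+\theta_jI)^{-1}g\|. \tag{5}$$

## 3. ANALYSIS OF THE ALGORITHM

Fix $x^*\in\mathcal S$ and $0<r\le\infty$.

**Assumption 1.** For all $x,y\in B(x^*,r)$, $\|\nabla^2f(x)\|\le\ell$ and $\|\nabla^2f(x)-\nabla^2f(y)\|\le L\|x-y\|$.

**Assumption 2.** For all $x\in B(x^*,r)$, $\mathrm d(x)\le\tau\|\nabla f(x)\|$, where $\kappa=\ell\tau\ge1$.

Replacing $f$ by $L^2\tau^3f(\cdot/(L\tau))$ multiplies distances by $L\tau$ and commutes with the algorithm. In the lemmas and proofs of this section we therefore take $L=\tau=1$ and $\ell=\kappa$. Inside the ball, the first order expansion of $\nabla f(x+s)$ then has error at most $\frac12\|s\|^2$, and the second order expansion of $f(x+s)$ has error at most $\frac16\|s\|^3$.

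For $t\ge0$, define

$$\mu(t)=\min\{\max\{1,t\},\kappa\},\qquad\lambda(t)=\min\{\sqrt t,\kappa\},\qquad\Phi(t)=t^2\mu(t).$$

The function $\Phi$ is increasing, and $\alpha^2\Phi(t)\le\Phi(\alpha t)\le\alpha^3\Phi(t)$ for $\alpha\ge1$. Summing over those $t=K,K/2,K/4,\dots$ that are at least $1$ gives

$$\sum_t\mu(t)\lambda(t)\asymp\mathcal A,\qquad\sum_t\mu(t)\sqrt{\kappa\lambda(t)}\asymp\mathcal B. \tag{6}$$

We begin with consequences of the assumptions. Parts (b) and (c) are quantitative forms of known facts [5, 6].

**Lemma 1.** *Let $x\in B(x^*,r/2)$ and $d=\mathrm d(x)$.*

(a) $\Delta(x)\le\min\{\frac\kappa2d^2,\ \frac12\|\nabla f(x)\|d+\frac1{12}d^3\}\le\Phi(\|\nabla f(x)\|)$.

(b) *The spectrum of $\nabla^2f(x)$ lies in $[-d,d]\cup[1-d,\kappa]$.*

(c) *If $d\le\frac12$, then $\Delta(x)\ge d^2/6$.*

*Proof.* Put $w=x-\bar x$ and $\bar H=\nabla^2f(\bar x)\succeq0$. Note that $\bar x\in B(x^*,r)$.

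(a) The first bound is Taylor's formula at $\bar x$. The second is the trapezoidal rule for the derivative of $t\mapsto f(\bar x+tw)$. The last inequality follows from $d\le\|\nabla f(x)\|$.

(b) Let $v$ be a unit eigenvector of $\bar H$ with eigenvalue $\xi>0$, and let $y=\bar x+tv$ with $t\downarrow0$. Then $\|\bar y-\bar x\|\le2t$ and $0=\nabla f(\bar y)=\bar H(\bar y-\bar x)+O(t^2)$. Hence $v^\top(\bar y-\bar x)=O(t^2)$, and

$$t-O(t^2)\le\mathrm d(y)\le\|\nabla f(y)\|=\xi t+O(t^2).$$

So $\xi\ge1$. Now use $\|\nabla^2f(x)-\bar H\|\le d$.

(c) Write $w=w_0+w_1$ with $w_0\in\ker\bar H$ and $w_1\perp\ker\bar H$. Then $\mathrm d(x-w_1)\le\|\nabla f(\bar x+w_0)\|\le d^2/2$, so $\|w_1\|\ge3d/4$. Therefore $\Delta(x)\ge\frac12\|w_1\|^2-\frac16d^3\ge d^2/6$. □

In the next three lemmas, $x_k\in B(x^*,r/18)$, $g\ne0$ and $d=d_k:=\mathrm d(x_k)$. All points within $8d$ of $x_k$ then lie in $B(x^*,r/2)$. With $w=x_k-\bar x_k$, we have

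$$g=Hw+\rho,\qquad\|\rho\|\le d^2/2. \tag{7}$$

For $\beta>0$ we use the Fejér polynomial

$$P_j(\xi)=\Big(\frac{\sin j\varphi}{j\sin\varphi}\Big)^2,\qquad\xi=\beta\sin^2\varphi .$$

It has degree $j-1$, and all its roots lie in $(0,\beta]$. It satisfies $P_j(0)=1$ and $-P_j'(0)=(j^2-1)/(3\beta)$. On $[0,\beta]$ we have $0\le P_j\le1$ and $\xi P_j(\xi)\le\beta/j^2$.

**Lemma 2.** *For every $j\le j_k$ we have $\theta_j<2d$, and there is $v_j\in\mathcal K_j$ with $\|v_j\|\le\theta_j$ and*

$$\|(H+\theta_jI)v_j+g\|\le\frac{\kappa\theta_j}{j^2}+\theta_j^2,\qquad\|\nabla f(x_k+v_j)\|\le\frac{\kappa\theta_j}{j^2}+\frac52\theta_j^2. \tag{8}$$

*Proof.* Suppose that $\theta_j\ge2d$. Since $H\succeq-dI$, we get $H+\theta_jI\succeq dI$ and $\|(H+\theta_jI)^{-1}H\|\le1$. Then (5) and (7) give $\theta_j=\|s_j\|\le3d/2$, a contradiction.

Take $\beta=\kappa+\theta_j$ and $v_j=(I-P_j(T_j))s_j$, so that $\|v_j\|\le\theta_j$. By (4), $v_j$ is a polynomial in $T_j$ of degree at most $j-2$ applied to $g$. Thus $v_j\in\mathcal K_{j-1}$, where $\mathcal K_0=\{0\}$, and

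$$(H+\theta_jI)v_j+g=T_jv_j+g=-T_jP_j(T_j)s_j .$$

This proves the first inequality. The second follows by Taylor's formula. □

We measure progress by $t_k=\Phi^{-1}(\Delta(x_k))$ and $D_k=f(x_k)-f(x_{k+1})$.

**Lemma 3.** *The following estimates hold.*

(a) $t_{k+1}\le\min\{96d^2,\,Cd\}$.

(b) $D_k\ge c\max\{t_{k+1}^{3/2},\,t_{k+1}^2/\kappa\}$.

(c) *If $t_k\le1$, then $d\le Ct_k$.*

(d) $\|x_{k+1}-x_k\|\le\min\{8d,\ C\mu(t_k)(t_k-t_{k+1})\}$.

(e) *If $d\ge1$, then $\|x_{k+1}-x_k\|\le CD_k/d$.*

*Proof.* We drop the index $j_k$. The three trial steps have length at most $8d$, by Lemma 2 and $\|g\|\le\kappa d$. By (4), $\mathcal M(s)\le-\theta^3/6$. Also $f(x_k+s)\le f(x_k)+\mathcal M(s)-\theta^3/6$. Together with the usual estimate for the gradient step, this gives

$$D_k\ge\max\{\theta^3/3,\ \|g\|^2/(2\kappa)\}. \tag{9}$$

Consequently,

$$\|x_{k+1}-x_k\|\le\max\{4\theta,\|g\|/\kappa\}\le\frac{12D_k}{\min\{\theta^2,\|g\|\}}. \tag{10}$$

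Test (3) gives $\|\nabla f(x_k+u)\|\le(12+4+8)\theta^2=24\theta^2$. Lemma 1(a) and the error bound now yield

$$t_{k+1}\le24\theta^2,\qquad d\le4\theta+24\theta^2,\qquad\|g\|\ge\max\{t_k,d\}. \tag{11}$$

(a) The first bound follows from (11) and $\theta<2d$. The point $x_k+u$ has distance at most $9d$ to $\mathcal S$ and gradient norm at most $96d^2$. Lemma 1(a), applied at $x_k$ and at $x_k+u$, gives $\Delta(x_{k+1})\le\min\{\kappa d^2,Cd^3\}\le C\Phi(d)$.

(b) Combine (9), (11) and $t_k\ge t_{k+1}$.

(c) If $d\le\frac12$, use Lemma 1(c). Otherwise, $\theta^3\le3t_k^2$ and (11) give $\frac12<d\le Ct_k^{2/3}$. Then $t_k\ge c$, and hence $d\le Ct_k$.

(d) If $t_{k+1}\ge t_k/2$, then (10) and (11) bound the step by $CD_k/t_k$, and $D_k\le3t_k\mu(t_k)(t_k-t_{k+1})$. If $t_{k+1}<t_k/2$, it suffices to bound the step by $Ct_k$. For $t_k\le1$ this follows from (c). For $t_k>1$ it follows from (9), the first inequality in (10), and $D_k\le\min\{t_k^3,\kappa t_k^2\}$.

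(e) Here (11) gives $\theta^2\ge cd$ and $\|g\|\ge d$. Apply (10). □

We next bound the length of the inner loop.

**Lemma 4.** *We have $j_k\le C\sqrt\kappa\log(2+1/d)$. If $t_{k+1}\ge1$, then also $j_k\le3\sqrt{\kappa/\lambda(t_{k+1})}$.*

*Proof.* We may assume $j_k\ge2$. Put $j=j_k-1$ and $\vartheta=\kappa/j^2$. Test (3) fails at $j$, so (8) gives $\theta_j<\vartheta/11$ and $\|\nabla f(x_k+v_j)\|\le\vartheta^2$. Moreover,

$$f(x_{k+1})\le f(x_k)+\mathcal M(s_{j_k})\le f(x_k)+\mathcal M(v_j)\le f(x_k+v_j)+\vartheta^3 .$$

Hence $\Phi(t_{k+1})\le\Phi(\vartheta^2)+\vartheta^3$. When $t_{k+1}\ge1$, this forces $\vartheta\ge\frac12\sqrt{t_{k+1}}$ and proves the second claim.

We also have $d\le\vartheta+\vartheta^2$. This proves the first claim when $d$ is bounded below by an absolute constant. We may therefore suppose that $d\le\frac18$ and $24Nd\le1$, where $N=\lceil\log_2(1/d)\rceil$.

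Take $\beta=\kappa$, $m=\lceil2\sqrt\kappa\rceil$, $p=P_m^N$ and $q(\xi)=(1-p(\xi))/\xi$. On $[\frac12,\kappa]$ we have $\xi P_m\le\frac14$, so $0\le p\le d$ and $\xi p\le d$. The roots of $p$ are positive and their reciprocals sum to at most $3N$. Thus, on $[-d,d]$,

$$|p(\xi)-1|\le e^{3N|\xi|}-1\le|\xi|/(4d).$$

By Lemma 1(b), on the spectrum of $H$ we have

$$|p|\le\tfrac54,\qquad|\xi p|\le\tfrac54d,\qquad|1-p|\le1,\qquad|q|\le1/(4d).$$

By (7), the vector $v=-q(H)g\in\mathcal K_{mN}$ satisfies $\|v\|\le2d$ and $\|Hv+g\|\le2d^2$.

Suppose that the loop reaches the index $mN$, and write $\theta=\theta_{mN}\le\frac14$. By (8) and the error bound, $d\le\theta+\theta/4+\frac52\theta^2\le2\theta$. So $\|v\|\le4\theta$ and $\|(H+\theta I)v+g\|\le12\theta^2$, and (3) holds. Therefore $j_k\le mN$. □

We now state the upper bounds in the original units.

**Theorem 5.** *There is an absolute constant $C_0$ with the following property. Let Assumptions 1 and 2 hold and let $\|x_0-x^*\|\le R$. Suppose that*

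$$r\ge C_0R\min\{K,\kappa\},\qquad\text{or that}\qquad\mathcal S=\{x^*\}\ \text{ and }\ r\ge C_0R\min\{K,\kappa\}^{1/2}.$$

*Then the iterates of Algorithm 1 converge to some $\widehat x\in\mathcal S$, and $\|x_{k+1}-\widehat x\|\le CL\tau\|x_k-\widehat x\|^2$ for large $k$. If $0<\bar\epsilon\le\frac14$, there is an index $k_\epsilon$ such that $\mathrm d(x_k)\le\epsilon$ for all $k\ge k_\epsilon$, and*

$$k_\epsilon\le C\big(\mathcal A+\log\log(1/\bar\epsilon)\big),\qquad\sum_{k<k_\epsilon}j_k\le C\big(\mathcal B+\sqrt\kappa\log(1/\bar\epsilon)\big).$$

*Proof.* We normalize as above, so that $\mu(R)=\min\{K,\kappa\}$.

*The iterates stay in the ball.* Suppose that $x_0,\dots,x_k\in B(x^*,r/18)$. Lemma 3(a) gives $t_1\le CR$. Summing Lemma 3(d) gives

$$\|x_{k+1}-x^*\|\le9R+C\mu(t_1)t_1\le CR\mu(R).$$

This closes the induction under the first hypothesis, and under the second if $R\le1$.

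Now let $\mathcal S=\{x^*\}$ and $R>1$. If $d_i\ge1$, Lemma 3(d),(e) give $d_{i+1}^2\le d_i^2+CD_i$. If $d_i<1$, then $d_{i+1}\le9$. Hence $d_{k+1}^2\le81R^2+C\Phi(t_1)\le CR^2\mu(R)$, which again closes the induction.

*Convergence.* Fix $t>0$ and consider the iterations with $t_{k+1}\in(t/2,t]$. All but the first start with $\Delta(x_k)\le\Phi(t)$. By Lemma 3(b), their number is at most

$$1+C\mu(t)\lambda(t). \tag{12}$$

Thus $t_k\to0$, and by Lemma 3(d) the sequence converges to some $\widehat x\in\mathcal S$. Once $t_{k+1}\le1$,

$$\|x_{k+1}-\widehat x\|\le Ct_{k+1}\le Cd_k^2\le C\|x_k-\widehat x\|^2. \tag{13}$$

*Counting.* By (13) and Lemma 3(c), there is an absolute $c_1\in(0,1)$ such that $t_k<c_1$ implies $d_k\le\frac12$ and $d_{k+1}\le d_k^{3/2}$.

By (12), Lemma 4, (6) and $t_1\le CK$, the iterations with $t_{k+1}\ge1$ number at most $C\mathcal A$ and use at most $C\mathcal B$ products. At most $C$ iterations have $c_1\le t_{k+1}<1$. Each of them has $d_k\ge c$ by Lemma 3(a), so it uses at most $C\sqrt\kappa$ products.

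Let $k_\epsilon$ be the first index with $d_k\le c_2\epsilon$. If the absolute constant $c_2$ is small, Lemma 3(a),(c) and the monotonicity of $t_k$ give $d_k\le\epsilon$ for all $k\ge k_\epsilon$.

It remains to count the indices $k<k_\epsilon$ with $t_{k+1}<c_1$. From the second such index on, $\log(1/d_k)$ is at least $\log2$ and grows by a factor of at least $3/2$ per step. So there are at most $C\log\log(1/\epsilon)$ of them. By Lemma 4, their products are bounded by a geometric sum of size $C\sqrt\kappa\log(1/\epsilon)$. □

## 4. LOWER BOUNDS

A *product call* takes $(x,v)$ and returns $f(x)$, $\nabla f(x)$ and $\nabla^2f(x)v$. A *full call* takes $x$ and returns the value and all existing derivatives of $f$ at $x$.

A method knows $n$ and the constants of the class, starts at $x_0=0$, may be randomized, and may query any point of $\mathbb R^n$. We say that $k$ calls *suffice* for a class if some method makes at most $k$ calls and, for every function of the class in every dimension, returns a point with $\mathrm d(x)\le\epsilon$ with probability at least $\frac12$. Theorem 5 gives upper bounds in this model, by returning the last completed iterate.

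### 4.1. Chains

Let $\mathbb E$ be a product of $J$ Euclidean spaces, called blocks, and let $A=\operatorname{diag}(A_1,\dots,A_J)\succeq0$. We call $F(y)=\frac12y^\top Ay+N(y)$ a *chain* if the following conditions hold.

- **(C1)** $F\ge0$, and its zero set is a nonempty affine subspace.
- **(C2)** $N$ is a polynomial of degree at most two plus a finite sum of finite products of factors $\phi(z^\top y)$. Here $z\in\mathbb E$, $\phi$ is $C^\infty$, and $\phi'$ has compact support.
- **(C3)** Block $j$ has unit vectors $e_j,o_j$ and an integer $m_j\ge1$ with $o_j^\top A_j^le_j=0$ for $0\le l\le m_j-2$. We write $a_j=e_j^\top y_j$ and $b_j=o_j^\top y_j$.
- **(C4)** There is $\varrho>0$ such that, for each $j$, on the set $O_j=\{y:|b_l|<\varrho\text{ for all }l\ge j\}$ the function $N$ depends only on $y_1,\dots,y_{j-1}$ and $a_j$.

The *length* of the chain is $\sum_jm_j$. For a scalar block we take $e_j=o_j=1$ and $m_j=1$.

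We append $\nu$ copies of $\mathbb E$ and extend $F$ to $\frac12y^\top Qy+N(y)$. Here $Q=\operatorname{diag}(A,\dots,A)$, and $N$ depends only on the original factor $\mathbb E$. To handle queries of unbounded norm, we define

$$\sigma(x)=\sqrt{1+\delta^2\|x\|^2},\qquad f(x)=\sigma(x)^2F\big(x/\sigma(x)\big). \tag{14}$$

The map $x\mapsto x/\sigma(x)$ comes from [17]. The factor $\sigma^2$ is what preserves the error bound. Let $\mathrm d_F$ and $\mathrm d_f$ denote the distances to the zero sets of $F$ and $f$, and let $y^*$ be the zero of $F$ of least norm.

**Lemma 6.** *Given a chain and $\tau_0>0$, there is $\delta>0$, independent of $\nu$, such that the following hold for all $x$, with $\sigma=\sigma(x)$ and $y=x/\sigma$.*

(a) $\|\nabla^if(x)\|\le\|\nabla^iF(y)\|+1$ *for $i=2,3$.*

(b) $\frac12\sigma\,\mathrm d_F(y)\le\mathrm d_f(x)\le2\sigma\,\mathrm d_F(y)$. *Some zero of $f$ is a multiple of $y^*$ of norm at most $2\|y^*\|$. It is the only zero if $y^*$ is the only zero of $F$.*

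(c) *If $\mathrm d_F(y)\le\tau_0\|\nabla F(y)\|$, then $\mathrm d_f(x)\le4\tau_0\|\nabla f(x)\|$.*

*Proof.* Take $\delta\le1$, and let $M$ denote constants that depend only on $N$.

(a) Put $\widetilde N(x,\varsigma)=\varsigma^2N(x/\varsigma)$ for $\varsigma\ge1$. The polynomial part of $N$ becomes a quadratic form in $(x,\varsigma)$. Each factor $\phi(z^\top x/\varsigma)$ has $i$th derivatives bounded by $M\varsigma^{-i}$. Hence the gradient of $\widetilde N$ is bounded by $M(\varsigma+\|x\|)$, and its second and third derivatives by $M$.

We also have $\|x\|\le\sigma/\delta$ and $\|\nabla^i\sigma\|\le C\delta^i\sigma^{1-i}$ for $i=1,2,3$. Since $f=\frac12x^\top Qx+\widetilde N(x,\sigma(x))$, the chain rule shows that $\nabla^if(x)$ differs from $\sigma^{2-i}\nabla^iF(y)$ by at most $M\delta$ for $i=2,3$.

(b) Write the zero set of $F$ as $\{y:\Pi y=y^*\}$, where $\Pi$ is an orthogonal projector, and take $\delta\|y^*\|\le\frac12$. The function $\sigma\,\mathrm d_F(y)=\|\Pi x-\sigma(x)y^*\|$ is 2-Lipschitz in $x$ and vanishes exactly at the zeros of $f$. This gives the first inequality.

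By contraction, there is a unique $\varsigma$ such that $x'=x-\Pi x+\varsigma y^*$ satisfies $\sigma(x')=\varsigma$. Then $f(x')=0$ and $\|x-x'\|\le\sigma\,\mathrm d_F(y)+\frac12\|x-x'\|$, which gives the second inequality. The remaining claims are the cases $x=0$ and $\Pi=I$.

(c) Differentiation gives $\nabla f(x)=\sigma[\nabla F(y)+E(y)\nabla\sigma(x)]$, where

$$E=2F-y^\top\nabla F=2N-y^\top\nabla N.$$

By (C2), $E$ is $M$-Lipschitz. It vanishes at the zeros of $F$, so $|E|\le M\mathrm d_F$. If $M\delta\tau_0\le\frac12$, we get $\|\nabla f(x)\|\ge\frac12\sigma\|\nabla F(y)\|$. Now use (b). □

The next lemma shows that a method must traverse the whole chain.

**Lemma 7.** *Suppose that $b_J=b^*>\varrho$ on the zero set of a chain. Consider a method that makes $k$ product calls, where $k$ is less than the length of the chain. There are $\nu$ and an orthogonal matrix $U$ such that, on $f(U^\top\cdot)$, the output lies at distance at least $(b^*-\varrho)/2$ from the minimizers with probability greater than $\frac12$. If $A$ is a multiple of the identity, the same holds for full calls.*

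*Proof.* Draw $U$ from the Haar measure and fix the random seed of the method. Write a query as $(Ux,Uv)$.

After each query, we disclose $x$, $v$ and the images under $U$ of a list of vectors. The list contains $Qx$, $Qv$, a basis of blocks $1,\dots,j-1$, and $e_j$, where $j$ is the least index with $x/\sigma(x)\in O_j$. If no such index exists, it contains $Qx$, $Qv$ and a basis of $\mathbb E$.

This information determines the answer. Indeed, by (C4), near $x$ the function $f$ minus its quadratic term in $Q$ depends only on the norm and on the inner products with the listed vectors of $\mathbb E$. So $\nabla f(x)$ and $\nabla^2f(x)v$ are known combinations of $x$, $v$ and the listed vectors. If $Q$ is a multiple of the identity, the whole germ of $f(U^\top\cdot)$ at the query is determined.

Let $W$ be the span of the vectors whose images are known. Conditionally on all disclosures, $U$ is uniform among the orthogonal maps with the given restriction to $W$. Hence the preimage of the next submitted vector is a known element of $W$ plus a known multiple of a uniform unit vector of $W^\perp$. We may generate this unit vector by projecting a fresh standard Gaussian vector $\zeta$ onto $W^\perp$ and normalizing. The preimage then lies in $W+\mathbb R\zeta$. The queries and the output use at most $2k+1$ independent Gaussian vectors.

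Let $G$ be the smallest $Q$-invariant subspace containing these Gaussian vectors. Both $G$ and $\mathbb E$ split along the eigenspaces of $Q$, which have dimension greater than $\nu$. In each eigenspace, $G$ contributes a uniformly random subspace of dimension at most $2k+1$, and $\mathbb E$ contributes a fixed subspace of bounded dimension. So, with probability tending to one as $\nu\to\infty$,

$$\|\Pi_{\mathbb E}z\|\le\delta\varrho\,\|z-\Pi_{\mathbb E}z\|\qquad\text{for all }z\in G, \tag{15}$$

where $\Pi_{\mathbb E}$ is the projector onto $\mathbb E$. Assume that (15) holds.

For $i=m_1+\dots+m_{j-1}+l$ with $0\le l<m_j$, let $\mathbb E_i$ be spanned by blocks $1,\dots,j-1$ and by $e_j,\dots,A_j^{l-1}e_j$. By (C3), $o_j,\dots,o_J$ are orthogonal to $\mathbb E_i$. For $x\in\mathbb E_i+G$, (15) therefore bounds $|b_j(x)|,\dots,|b_J(x)|$ by $\delta\varrho\|x\|<\varrho\,\sigma(x)$. Thus $x/\sigma(x)\in O_j$.

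By induction, $W\subset\mathbb E_i+G$ after $i\le k$ calls. The preimage $x$ of the output then satisfies $|b_J(x/\sigma(x))|<\varrho$, and Lemma 6(b) gives the distance bound. Averaging over the seed and $U$ yields a fixed $U$. □

### 4.2. A chain with a global error bound

Fix $C^\infty$ functions on $\mathbb R$ as follows.

- $\Gamma$ is odd and nondecreasing, with $\Gamma=0$ on $[-1,1]$ and $\Gamma=1$ on $[2,\infty)$.
- $\Xi$ is nondecreasing, $|\Xi|\le1$, $\Xi(\alpha)=\alpha/4$ on $[-3,3]$, and $\Xi'=0$ outside $[-4,4]$.
- $\psi$ is nonincreasing, with $\psi=1$ on $(-\infty,3]$ and $\psi=0$ on $[4,\infty)$. Also $|\psi'|\ge c\psi$ wherever $\psi\le\frac12$. The usual cutoff built from $e^{-1/t}$ has this property.

Put

$$\Lambda(\beta,\alpha)=\Gamma(\beta)+\tfrac12\Gamma(\beta)^2\Xi(\alpha),\qquad\omega(z)=\int_5^z\Gamma(\xi)^2(\xi-5)\,\mathrm d\xi .$$

Then $|\Lambda|\le\frac32$, and $\Lambda$ is nondecreasing in each variable. The function $\omega$ is nonnegative and vanishes only at $5$. It is constant on $[-1,1]$, and $\omega'(z)=z-5$ for $|z|\ge2$.

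In this subsection $\kappa\ge1$ is a free parameter. Choose scales $R_i=2^{1-i}R_1\ge1$ for $i=1,\dots,I$, and write $\mu_i=\mu(R_i)$ and $\lambda_i=\lambda(R_i)$. The chain has $I$ consecutive stages. Stage $i$ has $\lceil\mu_i\lambda_i\rceil$ blocks, and its last block has index $J_i$.

In stage $i$, take $m_j=\lceil\sqrt{\kappa/\lambda_i}\rceil$ for the *product version* and $m_j=1$ for the *scalar version*. Block $j$ has dimension $3m_j-2$, and $A_j$ is $\kappa$ times the Laplacian of the path on its coordinates. In the scalar version, $A=0$. The vectors $e_j$ and $o_j$ are the normalized indicators of the first and last $m_j$ coordinates, so (C3) holds.

For $j$ in stage $i$, set

$$w_j=R_i\max\{1/\lambda_i,\,2^{j-J_i}\},\qquad\alpha_j=a_j/w_j,\qquad\beta_j=b_j/w_j .$$

With $\beta_0=2$ and $z_i=\beta_{J_i}=b_{J_i}/R_i$, define

$$h_i=R_i\sum_{j\in\text{stage }i}w_j\big(2-\Lambda(\beta_{j-1},\alpha_j)\big),\qquad N=\sum_{i=1}^I\big(\psi(z_i)h_i+R_i^2\omega(z_i)\big). \tag{16}$$

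Each block pushes the next one forward. The last block of a stage then switches the whole stage off through $\psi$.

**Lemma 8.** *In both versions, $F$ is a chain with $\varrho=1$, $b^*=5R_I$ and $\|y^*\|\le CR_1$. For every $\nu$ and every $y$,*

$$\|\nabla^2F(y)\|\le C\kappa,\qquad\|\nabla^3F(y)\|\le C,\qquad\mathrm d_F(y)\le C\|\nabla F(y)\|.$$

*Proof.* We have $F\ge0$, with equality exactly when every block is a constant vector and every $z_i$ equals $5$. This gives (C1), the value of $b^*$ and the bound on $y^*$. Condition (C2) is clear. Condition (C4) holds because $w_j\ge1$, $\Lambda(\beta,\cdot)=0$ for $|\beta|\le1$, and $\psi$ and $\omega$ are constant on $[-1,1]$.

*Derivatives.* Since $w_j\le2w_{j-1}$, the $j$th term of $h_i$ has $q$th derivatives bounded by $CR_iw_j^{1-q}$ for $q\le3$. Each block occurs in at most two terms. Using $\lambda_i\le\mu_i$ and $\sum_{j\in\text{stage }i}w_j\le4R_i\mu_i$, we obtain

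$$h_i\le CR_i^2\mu_i,\quad\|\nabla h_i\|\le CR_i\mu_i,\quad\|\nabla^2h_i\|\le C\mu_i,\quad\|\nabla^3h_i\|\le C\lambda_i^2/R_i\le C.$$

The $q$th derivative of $\psi(z_i)$ is at most $CR_i^{-q}$. So the $i$th summand of $N$ has second derivative at most $C\mu_i\le C\kappa$, and third derivative at most $C(1+\mu_i/R_i)\le C$. Each block occurs in at most two summands, and $\|A\|\le4\kappa$. This proves the first two bounds.

*Forces on a block.* Regard $a_j$ and $b_j$ as independent variables in (16), and put $p_j=-\partial N/\partial a_j$ and $q_j=-\partial N/\partial b_j$. The gradient in block $j$ is

$$\nabla_jF=A_jy_j-p_je_j-q_jo_j .$$

By monotonicity and $h_i\ge0$, both $p_j$ and $q_j$ are nonnegative, except when $j=J_i$ and $z_i>5$. In that case $p_j=0$ and $q_j=-R_i(z_i-5)$. Thus $p_j$ and $q_j$ never have opposite signs. Since the contributions to $q_{J_i}$ never cancel,

$$|q_{J_i}|\ge R_i|z_i-5|\qquad\text{whenever }|z_i|\ge2. \tag{17}$$

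The unit constant vector lies in $\ker A_j$. Its inner products with $e_j$ and $o_j$ are equal and at least $1/\sqrt3$. Hence $|p_j|+|q_j|\le\sqrt3\|\nabla_jF\|$, and so $\|A_jy_j\|\le3\|\nabla_jF\|$.

The nonzero eigenvalues of $A_j$ are at least $4\kappa/(3m_j)^2\ge\lambda_i/9$. Let $y_j^\perp$ be the component of $y_j$ orthogonal to the constants. Then

$$\tfrac12|a_j-b_j|\le\|y_j^\perp\|\le27\|\nabla_jF\|/\lambda_i. \tag{18}$$

The last inequality also holds for the appended blocks.

*The error bound.* The description of the zero set gives

$$\mathrm d_F(y)^2\le C\sum_j\|y_j^\perp\|^2+C\sum_iR_i^2(z_i-5)^2,$$

where the first sum includes the appended blocks. By (18), it remains to prove

$$\sum_iR_i^2(z_i-5)^2\le C\|\nabla F(y)\|^2. \tag{19}$$

The stages with $|z_i|\ge2$ are covered by (17). If other stages exist, let $i$ be the first of them. Together they contribute at most $49\sum_{l\ge i}R_l^2\le CR_i^2$.

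Let $j$ be the first block of stage $i$ with $|\beta_j|<2$. Then $|\beta_{j-1}|\ge2$ and $\psi(z_i)=1$. If $|\alpha_j|\le3$, then $p_j=R_i/8$. Otherwise $|a_j-b_j|\ge w_j\ge R_i/\lambda_i$, and (18) applies. In both cases $\|\nabla_jF\|\ge R_i/54$, which proves (19). □

At large scales the minimizer can be made unique. For $\gamma>0$, consider the nonnegative term

$$\frac\gamma2\Big(\|y\|^2-\sum_iR_i^2z_i^2\,\Gamma(z_i)^2\Big). \tag{20}$$

**Lemma 9.** *Take the scalar version with $R_I\ge\kappa^2$, and add (20) with a small absolute constant $\gamma$. The result is a chain with $A=\gamma I$ and a unique zero. It satisfies the conclusions of Lemma 8.*

*Proof.* The only zero has $z_i=5$ for all $i$ and all other coordinates equal to $0$. The chain conditions and the derivative bounds are immediate.

The new term does not change the partial derivative in $y_{J_i}$ when $|z_i|\ge2$. It changes the partial derivative in a coordinate of stage $i$ with $|\beta_j|<2$ by at most $C\gamma R_i$. So the proof of (19) still applies for small $\gamma$.

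Consider a coordinate $j\ne J_i$ of stage $i$. If $z_i\ge4$ or $|y_j|\ge4w_j$, its partial derivative is $\gamma y_j$. The same is true of every appended coordinate. Since $\lambda_i=\mu_i=\kappa$, the squares of the remaining coordinates of stage $i$ sum to at most $16\sum_jw_j^2\le64R_i^2$. Such coordinates exist only when $z_i<4$, so (19) controls them. □

### 4.3. Optimality of Algorithm 1

**Theorem 10.** *There are absolute constants $c,C$ such that the following hold whenever $\kappa,K\ge C$ and $0<\bar\epsilon\le c$. Consider the class of functions satisfying Assumptions 1 and 2 at some $x^*$ with $\|x_0-x^*\|\le R$.*

(i) *For every $r\in(0,\infty]$, at least $c(\mathcal B+\sqrt\kappa\log(1/\bar\epsilon))$ product calls are needed. With full calls, at least $c(\mathcal A+\log\log(1/\bar\epsilon))$ are needed.*

(ii) *If $r\le cR\min\{K,\kappa\}$, no number of full calls independent of $n$ suffices.*

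(iii) *If $r\le cR\min\{K,\kappa\}^{1/2}$, the conclusion of* (ii) *holds even for the subclass with $\mathcal S=\{x^*\}$.*

*Proof.* We use several chains, with parameters $\kappa'\ge4$ and $R_1\ge1$. By Lemma 6, each yields a function $f$ with gradient constant $C_*\kappa'$, Hessian constant $C_*$, error bound constant $C_*$ and a minimizer of norm at most $C_*R_1$. Here $C_*\ge1$ is absolute. Choose

$$\kappa'=\kappa/C_*^2,\qquad R_1=K/C_*^3,\qquad\beta=C_*^2/(L\tau).$$

Then

$$x\mapsto(C_*\beta^2/\tau)\,f(x/\beta) \tag{21}$$

has the prescribed constants $\ell,L,\tau,R$. It therefore suffices that Lemma 7 leaves a distance greater than $\bar\epsilon$ for $f$.

*The terms $\mathcal A$ and $\mathcal B$.* Use Lemma 8 with parameter $\kappa'$ and $1\le R_I<2$. The quantities in Table 1 change by bounded factors when $\kappa$ and $K$ do. By (6), the length of the chain is at least $c\mathcal A$ in the scalar version and at least $c\mathcal B$ in the product version. Lemma 7 leaves a distance of at least $2$.

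*The logarithm.* Use one block with coordinates $y_{(1)},\dots,y_{(2m)}$. Put $q=1-1/\sqrt{\kappa'}$ and

$$F=\frac{\kappa'}2\Big((y_{(1)}-\eta)^2+\sum_{l=2}^{2m}(y_{(l)}-qy_{(l-1)})^2\Big).$$

Its Hessian $A$ is tridiagonal with spectrum in $[1,4\kappa']$, and $y^*_{(l)}=\eta q^{l-1}$. Choose $\eta>0$ so that the first half of $y^*$ has norm one. Let $e_1$ be the first coordinate vector, and let $o_1$ be the normalized projection of $y^*$ onto the last $m$ coordinates.

This is a chain of length $m$ with $b^*=q^m$ and $\varrho=q^m/2$. For $m=\lfloor\frac14\sqrt{\kappa'}\log(1/\bar\epsilon)\rfloor$, the remaining distance is at least $q^m/4\ge\sqrt{\bar\epsilon}/4>\bar\epsilon$.

*The double logarithm.* Use scalar blocks and $A=I$. Let $\eta_0$ be a small absolute constant, $\eta_j=\eta_{j-1}^2$ and $y_0=\eta_0$. Up to the additive constant that makes its minimum zero, let

$$F=\tfrac12\|y\|^2-4\sum_{j=1}^J\eta_{j-1}^3\,\Gamma(4y_{j-1}/\eta_{j-1})\,\Xi(y_j/\eta_{j-1}).$$

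The sum has third derivative at most $C$ and second derivative at most $C\eta_0\le\frac12$. So $F$ is strongly convex, and its gradient vanishes at $y^*=(\eta_1,\dots,\eta_J)$.

This is a chain of length $J$ with $b^*=\eta_J$ and $\varrho=\eta_J/4$. The remaining distance $\frac38\eta_0^{2^J}$ exceeds $\bar\epsilon$ for some $J\ge c\log\log(1/\bar\epsilon)$. For each oracle, the larger of its two lower bounds is at least half their sum. This proves (i).

*The radius.* Use any number $J\ge2$ of scalar blocks, with $A=0$. Put $\mu_1=\min\{R_1,\kappa'\}$ and $z=y_J/R_1$. For $\rho\ge R_1$, let

$$F=\psi(z)R_1^2\mu_1\big(2-\Xi(y_1/\rho)\big)+R_1^2\omega(z).$$

This is a chain of length $J$ with zero set $\{z=5\}$, $b^*=5R_1$ and $\varrho=1$. Its second derivative is at most $C\kappa'$ and its third is at most $C$. For $|z|\ge2$, the two contributions to $\partial_JF$ do not cancel, so

$$|\partial_JF|\ge R_1|z-5|+R_1\mu_1|\psi'(z)|. \tag{22}$$

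We verify the error bound on the slab $|y_1|\le3\rho$.

For (ii), take $\rho=R_1\mu_1$. If $|z|<2$, then $|\partial_1F|=R_1/4$ and $\mathrm d_F\le7R_1$. Otherwise (22) applies.

For (iii), take $\rho=R_1\sqrt{\mu_1}$ and add (20), with the single variable $z_1=z$ and $\gamma=1/48$. Now $A=\gamma I$ and the zero is unique. Each coordinate other than $y_1$ and $y_J$ has partial derivative $\gamma y_j$, and $\partial_1F=\gamma y_1-\psi(z)\rho/4$. Inequality (22) still holds and controls $R_1|z-5|$ for $|z|\ge2$.

If $\psi(z)\ge\frac12$, then $|\partial_1F|\ge\rho/16$. This controls $|y_1|$, and also $R_1|z-5|$ when $|z|<2$. If $\psi(z)<\frac12$, then $z>3$, and (22) with $|\psi'|\ge c\psi$ gives $\gamma|y_1|\le|\partial_1F|+C|\partial_JF|$.

In both cases, Lemma 6 gives the error bound for $f$ on the slab $|x_1|\le3\rho$, and a minimizer $x^*$ on the $J$th axis. The slab contains $B(x^*,3\rho)$. After the scaling (21), this ball has the radius required in (ii) or (iii). Lemma 7 leaves a distance of at least $2$, and $J$ is arbitrary. □

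Finally, we remove the bound on $L$.

**Theorem 11.** *Let $\kappa=\ell\tau$ and $R/\epsilon$ exceed an absolute constant. Consider the functions with $\ell$-Lipschitz gradient that satisfy $\mathrm d(x)\le\tau\|\nabla f(x)\|$ on $\mathbb R^n$ and $\mathrm d(x_0)\le R$. For either oracle, the least sufficient number of calls is $\Theta(\kappa^2\log(R/\epsilon))$, and gradient descent attains this order. The lower bound holds even for $C^\infty$ functions with a unique minimizer satisfying the SOSC.*

*Proof.* The upper bound is classical [10, 11]. Since $\Delta\le\frac12\ell\tau^2\|\nabla f\|^2$, a gradient step of size $1/\ell$ multiplies $\Delta$ by at most $1-\kappa^{-2}$. After $\lceil2\kappa^2\log(R/\epsilon)\rceil$ steps, $\Delta\le\ell\epsilon^2/2$. Among the next $\lceil\kappa^2\rceil$ iterates, the one with the smallest gradient satisfies $\|\nabla f\|\le\epsilon/\tau$.

For the lower bound, use Lemma 9 with $\kappa'=\kappa/C_*^2$, $R_I=\kappa'^2$ and $I=\lfloor\log_2(R/(C_*\epsilon))\rfloor$. The chain has length at least $I\kappa'^2$. Apply (21) with $\beta=R/(C_*R_1)$. Lemma 7 leaves a distance of at least $2\beta R_I>\epsilon$. The minimizer is unique by Lemma 6(b), so the error bound makes the Hessian there positive definite. □

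## 5. CONCLUSION

Under a local error bound and Lipschitz conditions on the gradient and Hessian, one inexact regularized Newton method attains the optimal radius, iteration count and number of Hessian–vector products, in the parameter range of Theorem 10. Allowing nonisolated minimizers leaves the quadratic rate intact but provably reduces the guaranteed radius.

The lower bounds require large dimension and do not exclude better bounds for fixed $n$. The algorithm needs $\ell$ and $L$, and we have not tested it numerically. We leave open whether the first two rows of Table 1 remain sharp when the minimizer is unique.
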